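\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\din}{\bm\delta}
\newcommand{\dout}{\bar{\bm\delta}}
\newcommand{\lmin}{\underline{\ell}}
\newcommand{\lmax}{\overline{\ell}}

\title{A Triple-Product Proof of the Level Non-Stop Theorem for
Loads Suspended by Variable-Length Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of a theorem of Franchi, Landi, and
Gabellieri: sinusoidal internal forces let three or more aerial
carriers hold a rigid load still while each flies at constant altitude
without stopping. The hypotheses are theirs, namely taut massless
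cables, nondegenerate geometry and phases, cable directions bounded
away from the horizontal, and admissible cable lengths. The proof
rests on one identity. A triple product of the cable force, its
oscillating part, and the carrier velocity equals a nonzero constant
times the ratio of cable length to tension. A uniform lower bound on
the speed follows in closed form, with no analysis of the motion of
the cable directions and no compactness argument.
\end{abstract}

\section{Introduction and Related Work}

Carriers that cannot hover can still hold a cable-suspended load at
rest, provided that their motion changes only the internal forces.
For cables of fixed length, this was shown with three carriers in
\cite{existence}, and with \(n\geq3\) suitably attached carriers in
\cite{cyclic}, using sinusoidal forces along the edges of a
Hamiltonian cycle. More general elliptic force motions are studied in
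\cite{geometry}. Franchi, Landi, and Gabellieri \cite{source} combined
the forces of \cite{cyclic} with a cable-length law that fixes the
altitude of each carrier. Their main result,
\cite[Theorem~1]{source}, states that under nondegeneracy and
feasibility conditions the motion preserves the equilibrium, is level,
and is non-stop.

The first two conclusions are direct checks. The third is proved in
\cite{source} in four steps. (a)~The force rate never vanishes,
because two shifted cosines have no common zero. (b)~The cable
direction therefore never stops, by a lemma that differentiates the
normalized force and shows that the force and its rate are not
parallel. (c)~The carrier therefore never stops, by a proposition that
differentiates the length law. (d)~Continuity and periodicity turn
positivity of the speed into a uniform bound. Step~(c) can be shortened
with the orthogonal velocity decomposition \cite[Eq.~(5)]{source},
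which leaves the other three in place. The fixed-length arguments in
\cite[Lemma~1, Proposition~1]{cyclic} and
\cite[Sec.~III-C]{geometry} also pass through versions of (a) and (b).
The speed bound in \cite{cyclic} contains a non-parallelism constant
that is not evaluated.

This note contributes: 1) a proof of \cite[Theorem~1]{source}, under
the same hypotheses, in which the single identity \eqref{eq:identity}
replaces steps (a)--(d); 2) a closed-form speed bound, read off from
that identity; and 3) the observation that, within the feasible level
sinusoidal construction, the constant in the identity vanishes exactly
when the carrier stops at some instant.

The construction and the theorem belong to \cite{cyclic,source}. The
tools are classical. A harmonic oscillator sweeps area at a constant
rate, which is a case of the area law
\cite[Book~I, Proposition~I]{newton}. The derivative of a scalar
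factor drops out of a determinant, as in the familiar rescaling rule
for Wronskians. Both facts are verified where they are used, and no
proof below depends on a cited result.

\section{Modeling}

The model is that of \cite{source}, with every vector written in the
world frame. Let \(\bm z\) be the upward unit vector. The load has
mass \(m_{\mathrm L}\) and a constant pose, with center of mass at
\(\bm p_{\mathrm L}\). Cable \(i\in\{1,\ldots,n\}\) is massless, taut,
and straight, and is attached to the load at the point \(B_i\) with
position \(\bm p_{\mathrm L}+\bm r_i\).

If the cable has length \(\ell_i(t)\) and applies the force
\(\bm f_i(t)\neq\bm0\) to the load, then its tension, its direction,
and the position of its carrier are
\begin{equation}
  \sigma_i=\norm{\bm f_i},\quad
  \bm q_i=\bm f_i/\sigma_i,\quad
  \bm p_i=\bm p_{\mathrm L}+\bm r_i+\ell_i\bm q_i .
\label{eq:position}
\end{equation}
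Write \(q_{i,z}:=\bm z\cdot\bm q_i\) and
\(z_{B_i}:=\bm z\cdot(\bm p_{\mathrm L}+\bm r_i)\). With \(g\) the
gravitational acceleration, the forces \emph{preserve the equilibrium}
if, at all times,
\begin{equation}
  \sum_{i=1}^n\bm f_i=m_{\mathrm L}g\bm z,
  \qquad
  \sum_{i=1}^n\bm r_i\times\bm f_i=\bm0 .
\label{eq:equilibrium}
\end{equation}
The motion is \emph{non-stop} if a single constant
\(\underline v>0\) satisfies
\(\norm{\dot{\bm p}_i(t)}\geq\underline v\) for all \(i\) and all
\(t\geq0\).

\section{Cycle-Induced Force Motions}

Let \(n\geq3\), and fix a constant solution
\((\bm f_{01},\ldots,\bm f_{0n})\) of \eqref{eq:equilibrium}. Fix also
a directed Hamiltonian cycle on the carriers, along which consecutive
attachment points are distinct. Relabel the carriers and edges so that
edge \(j\) runs from \(j\) to \(j+1\), with indices modulo \(n\).
Define the unit vectors
\[
  \bm d_j:=\frac{\bm r_j-\bm r_{j+1}}{\norm{\bm r_j-\bm r_{j+1}}},
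  \qquad
  \din_i:=-\bm d_{i-1},
  \qquad
  \dout_i:=\bm d_i .
\]
The force motion used in \cite{source} is
\begin{align}
  \bm f_i(t)&=\bm f_{0i}+\lambda_{i-1}(t)\,\din_i
              +\lambda_i(t)\,\dout_i,
\label{eq:forces}\\
  \lambda_j(t)&=\lambda_{j,0}+a\sin(\xi t+\varphi_j),
\label{eq:lambda}
\end{align}
with \(a\neq0\), \(\xi>0\), and real offsets \(\lambda_{j,0}\) and
phases \(\varphi_j\). The opposite sign convention for the edges
amounts to negating \(a\) and the offsets. By the triangle inequality,
\begin{equation}
  \sigma_i(t)\leq\overline\sigma_i
  :=\norm{\bm f_{0i}}+\abs{\lambda_{i-1,0}}
    +\abs{\lambda_{i,0}}+2\abs a .
\label{eq:tension}
\end{equation}

The nondegeneracy conditions of \cite{source} at carrier \(i\) are
\begin{equation}
\begin{gathered}
  \operatorname{rank}[\,\din_i\ \ \dout_i\,]=2,
  \qquad
  \bm f_{0i}\notin\operatorname{span}\{\din_i,\dout_i\},\\
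  \varphi_{i-1}-\varphi_i\notin\pi\mathbb Z .
\end{gathered}
\label{eq:nondegenerate}
\end{equation}
The first two say that \(\bm f_{0i},\din_i,\dout_i\) are linearly
independent. Hence \eqref{eq:nondegenerate} holds exactly when the
constant
\begin{equation}
  K_i:=a\xi\,\sin(\varphi_{i-1}-\varphi_i)\;
       \bm f_{0i}\cdot(\din_i\times\dout_i)
\label{eq:K}
\end{equation}
is nonzero.

\section{Structural Results}

\subsection{Level Non-stop Motion with \(n\geq3\)}

The following statement is \cite[Theorem~1]{source}, with the bound
\eqref{eq:bound} added.

\begin{theorem}[Level non-stop motion]
\label{thm:main}
Let \(n\geq3\), let the forces be given by
\eqref{eq:forces}--\eqref{eq:lambda}, and let
\eqref{eq:nondegenerate} hold for every \(i\). Given constant
altitudes \(h_i\), suppose that, for all \(i\) and \(t\geq0\), one has
\(\bm f_i(t)\neq\bm0\) and \(\abs{q_{i,z}(t)}\geq\varepsilon_i>0\),
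and that the lengths
\begin{equation}
  \ell_i(t)=\frac{h_i-z_{B_i}}{q_{i,z}(t)}
\label{eq:length}
\end{equation}
satisfy \(0<\lmin\leq\ell_i(t)\leq\lmax<\infty\). Then the equilibrium
is preserved, carrier \(i\) stays at altitude \(h_i\), and the motion
is non-stop, with
\begin{equation}
  \norm{\dot{\bm p}_i(t)}
  \geq\frac{\lmin\,\abs{K_i}}{2\,\overline\sigma_i^{\,2}}>0,
  \qquad\forall t\geq0 .
\label{eq:bound}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Equilibrium and altitude.}
Edge \(j\) adds the force \(\lambda_j\bm d_j\) at \(B_j\) and its
opposite at \(B_{j+1}\). The pair has zero sum and moment
\(\lambda_j(\bm r_j-\bm r_{j+1})\times\bm d_j=\bm0\), so
\eqref{eq:equilibrium} persists. By \eqref{eq:position} and
\eqref{eq:length},
\(\bm z\cdot\bm p_i=z_{B_i}+\ell_iq_{i,z}=h_i\).

\emph{Speed.}
Fix \(i\), put \(\theta:=\xi t+\varphi_{i-1}\) and
\(\bar\theta:=\xi t+\varphi_i\), and drop the index \(i\). Let
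\(\bm u:=\din\sin\theta+\dout\sin\bar\theta\). Since
\(\dot{\bm f}=a\xi(\din\cos\theta+\dout\cos\bar\theta)\), the sine
subtraction formula gives
\[
  \bm u\times\dot{\bm f}
  =a\xi\sin(\theta-\bar\theta)\;\din\times\dout .
\]
This vector is orthogonal to \(\bm f-\bm f_0\) by \eqref{eq:forces},
so its scalar product with \(\bm f\) is \(K\). By \eqref{eq:position},
\(\dot{\bm p}=\rho\dot{\bm f}+\dot\rho\bm f\), where
\(\rho:=\ell/\sigma\) is smooth. A triple product with a repeated
factor is zero, and therefore
\begin{equation}
  \bm f\cdot(\bm u\times\dot{\bm p})
  =\rho\,\bm f\cdot(\bm u\times\dot{\bm f})
  =\frac{\ell}{\sigma}\,K .
\label{eq:identity}
\end{equation}
As \(\norm{\bm u}\leq2\), the left-hand side has absolute value at
most \(2\sigma\norm{\dot{\bm p}}\). Thus
\(\norm{\dot{\bm p}}\geq\ell\abs K/(2\sigma^2)\), which gives
\eqref{eq:bound} because \(\ell\geq\lmin\),
\(\sigma\leq\overline\sigma\), and \(K\neq0\). Take for
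\(\underline v\) the smallest of these \(n\) bounds.
\end{proof}

Geometrically, the tip of the cable force runs along an ellipse and
sweeps area about its center at a constant rate. The plane of the
ellipse misses the origin, so the cone over the swept sector gains
volume at the constant nonzero rate \(\abs{aK}/6\). Motion along the
cable contributes nothing to the triple product, which is why
\(\dot\rho\) never has to be computed.

\subsection{Other Length Laws and Degenerate Data}

The two statements below are by-products and are not needed for
Theorem~\ref{thm:main}.

\begin{corollary}[Arbitrary radial shaping]
Let the forces be given by \eqref{eq:forces}--\eqref{eq:lambda}, and
let \eqref{eq:nondegenerate} hold for every \(i\). Then no cable force
vanishes, and \eqref{eq:bound} holds for any differentiable lengths
\(\ell_i(t)\geq\lmin>0\), periodic or not.
\end{corollary}

\begin{proof}
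The forces are nonzero because
\(\bm f_i\cdot(\din_i\times\dout_i)
=\bm f_{0i}\cdot(\din_i\times\dout_i)\neq0\).
The speed estimate above uses no property of \(\ell_i\) other than
differentiability and the lower bound.
\end{proof}

Without the explicit constant, this also follows from the fixed-length
argument of \cite{cyclic} and the decomposition
\cite[Eq.~(5)]{source}. The next proof adapts the extremum argument
that \cite{source} uses for two carriers.

\begin{prop}[Necessity of nondegeneracy]
Assume all the hypotheses of Theorem~\ref{thm:main} except
\eqref{eq:nondegenerate}. Then carrier \(i\) stops at some instant if
and only if \(K_i=0\).
\end{prop}

\begin{proof}
Identity \eqref{eq:identity} was derived without
\eqref{eq:nondegenerate}, so a stop forces \(K_i=0\). Conversely, let
\(K_i=0\). Either \(\bm f_{0i},\din_i,\dout_i\) are linearly
dependent, or \(\varphi_{i-1}-\varphi_i\in\pi\mathbb Z\). In the
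second case, \(\bm f_i\) is a constant vector plus
\(a(\din_i\pm\dout_i)\sin\theta\), with a fixed sign. In both cases
\(\bm f_i\), and with it \(\bm x:=\ell_i\bm q_i\), stays in a fixed
plane through the origin. The vector \(\bm x\) also stays in the plane
\(\bm z\cdot\bm x=h_i-z_{B_i}\), which misses the origin because
\(\ell_iq_{i,z}\neq0\). The carrier therefore moves on a line. Its
coordinate along that line is smooth and periodic, and the carrier
stops when this coordinate is maximal.
\end{proof}

\section{Analytical Illustration}

Attach \(n=4\) cables, in cyclic order, to the corners of a horizontal
square centered at the center of mass. Take \(\bm f_{0i}=F\bm z\) with
\(F=m_{\mathrm L}g/4\), together with \(\lambda_{j,0}=0\),
\(\varphi_j=j\pi/2\), \(a>0\), and \(h_i-z_{B_i}=H>0\). For each
carrier, \(\bm u\) is then a horizontal unit vector rotating at rate
\(\xi\), and \(\bm f=F\bm z+a\bm u\). Hence
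\[
  \sigma=\sqrt{F^2+a^2},\qquad
  \ell=H\sigma/F,\qquad
  \abs K=a\xi F .
\]
The carrier flies a circle at speed \(Ha\xi/F\), and both sides of
\eqref{eq:identity} have absolute value \(Ha\xi\). With
\(\lmin=\ell\), the ratio of the bound \eqref{eq:bound} to the true
speed is \(F\sigma/\big(2(F+2a)^2\big)\), which tends to \(1/2\) as
\(a/F\to0\).

\section{Conclusions and Limitations}

The three nondegeneracy conditions of \cite{source} amount to the
nonvanishing of one constant per carrier, and one triple product
converts that constant into a uniform speed bound. The identity relies
on sinusoids with a common frequency, as does the theorem itself. For
other waveforms, the intermediate lemmas of \cite{cyclic,source} remain
useful. As in \cite{source}, feasibility of the level length law is a
hypothesis, and the result concerns ideal reference trajectories for a
load at rest. Tracking, actuator limits, and collisions are not
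addressed.

\end{document}
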